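# Silent Swap Attacks and the Limits of Laplacian Drift Bounds on Sparse Random Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Arafat et al. (2026) measure structural attacks on Hypergraph Neural Networks (HGNNs) by the drift of the hypergraph Laplacian, and argue that some drift is unavoidable. We determine the budget up to which this holds for *swap attacks*, which replace at most one node in each hyperedge. We consider random $k$-uniform hypergraphs with fixed $k\ge5$, $n$ nodes, and degrees of order $d$, where $\log^2n\le d=o(n)$. Up to constant factors, the critical number of flips per node is

$$\tau=n/d^{1/(k-2)}.$$

Below it, every degree-preserving swap attack moves the Laplacian by an amount that we bound from below. Above it, some swap attack leaves the Laplacian exactly unchanged, provided that $d$ exceeds a constant multiple of $n^{(k-2)/(k-1)}$. This density is also necessary. With polylogarithmic slack in budget and density, a silent attack can be steered. For balanced binary features and targets, it moves the score of every node of a one-layer nonlinear set network in a prescribed direction. On a planted task, accuracy falls from 100% to 0% with zero drift. All results hold with high probability, and the attacks are existence results.

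## 1. Introduction

Spectral HGNNs see a hypergraph only through its Laplacian, so the change in this operator is a natural measure of an attack. Arafat et al. (2026) bound this drift in terms of a row budget $\epsilon_{\rm row}$ (flips per node) and a column budget $\epsilon_{\rm col}$ (flips per hyperedge). They interpret the lower bound in their Theorem 2 as saying that drift cannot be avoided, and they recommend defenses that are sensitive to it. Their lower bound is established for one weighted hypergraph and one perturbation. A defender needs a bound that holds for every perturbation.

**Why Might an Attacker Avoid Drift?** The same authors observe that different hypergraphs can project to one graph. In the uniform case, the Laplacian depends only on how often each pair of nodes occurs together. Set-based HGNNs (Chien et al., 2022) use more than these counts. An attacker could therefore change their predictions while the Laplacian stays fixed. We ask what budget this takes on a typical hypergraph.

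**Related Works: Hypergraphs with Equal Projections.** Set systems with equal pair counts are known as trades in design theory (Hedayat, 1990), and they cause data loss in two-mode networks (Kirkland, 2018). Liu & Schaposnik (2026) give a small pair of hypergraphs with equal weighted projections and different contagion dynamics. Bu et al. (2026) study empirically how much of the performance of HGNNs is explained by pairwise information.

The closest work is that of Bresler et al. (2025), following Bresler et al. (2024). They prove that a random $k$-uniform hypergraph of degree $n^\delta$ can be recovered from its weighted projection for $\delta<\frac{k-1}{k+1}$, and cannot for larger $\delta$. Their theorem yields a second preimage, with no control over the budgets needed to reach it or its effect on a predictor. We obtain both kinds of control. For swap attacks the critical exponent turns out to be larger, namely $\frac{k-2}{k-1}$.

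For swap attacks on the random hypergraphs of Section 2, we make **two contributions**.

**i) Threshold:** We show that the least row budget of a zero-drift attack is $\Theta(\tau)$ when $d\ge Cn^{(k-2)/(k-1)}$, and that no budget suffices when $d\le cn^{(k-2)/(k-1)}$ (Theorems 1 and 2). Below the threshold we obtain a drift bound for all degree-preserving attacks at once.

**ii) Steering:** We construct zero-drift attacks that shift all scores of a one-layer nonlinear set network by $\Theta(\epsilon_{\rm row})$, for balanced binary features and prescribed signs (Theorem 3). This works for every budget between $\tau$ and $d$, up to polylogarithmic factors at both ends.

## 2. Background: Hypergraphs and HGNNs

Fix $k\ge5$ and put $r=k-1$. A $k$-uniform hypergraph on $[n]$ is given by its binary incidence matrix $H$. Let $W=HH^\top$, so $W_{uv}$ counts the hyperedges that contain both $u$ and $v$. The diagonal part $D$ of $W$ holds the degrees. The Laplacian of Zhou et al. (2006) is

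$$L_H=I-\tfrac1kD^{-1/2}WD^{-1/2}.$$

**Networks.** The HGNN of Feng et al. (2019) depends on $H$ only through $L_H$. A set-based network applies a nonlinearity inside each hyperedge. We use its simplest form. For features $X\in\{0,1\}^n$ and a fixed function $\psi:\{0,\dots,k\}\to\mathbb R$, the score of node $v$ is

$$F_v(H)=\sum_{e\ni v}\psi\Big(\sum_{u\in e}X_u\Big).$$

For $a\in\{0,1\}$, the nonlinearity seen by a node with feature $a$ is

$$\gamma_a=\max_{0\le h\le k-3}\big|\psi(a+h)-2\psi(a+h+1)+\psi(a+h+2)\big|. \tag{1}$$

**Random Model.** Let $\log^2n\le d=o(n)$ and $p=d/n^r$. Each $k$-set is a hyperedge independently, with its own probability in $[p/2,2p]$. These probabilities may depend on features and labels, as in a block model. The critical budget satisfies

$$\tau=nd^{-1/(r-1)},\qquad np\,\tau^{r-1}=1,\qquad n^{2/3}\le\tau\le n. \tag{2}$$

Throughout, "whp" means with probability $1-o(1)$. Logarithms are natural. The positive constants $c,C$ depend only on $k$ and may change from line to line. Two facts hold whp.

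- **(F1)** All degrees lie in $[1,d]$ and are $\Theta(d)$, by Chernoff's bound.
- **(F2)** No two hyperedges share $r$ nodes. The expected number of such pairs is $O(n^{k+1}p^2)=O(d^2n^{3-k})=o(1)$.

## 3. Formalizing Silent Attacks

**I. Perturbation Set.** A *swap* replaces one node of a hyperedge by a node outside it. The $r$ retained nodes form the *core*. A *swap attack of size* $j\ge1$ performs one swap in each of $j$ distinct hyperedges, giving $H'=H+\Delta H$. These are exactly the nonzero binary perturbations that preserve hyperedge sizes and respect $\epsilon_{\rm col}=2$. The row budget bounds $\|\Delta H\|_\infty=\max_v\sum_e|\Delta H_{ve}|$. By (F2), every swap creates a set that was not a hyperedge of $H$, so an attack never just permutes columns.

**II. Stealth.** A swap attack is *silent* if $W'=W$, where $W'=H'H'^\top$. It then preserves all degrees, all hyperedge sizes, and the Laplacian.

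**Proposition 1.** *If neither $H$ nor $H'$ has an isolated node, a swap attack is silent if and only if $L_{H'}=L_H$.*

Proofs are in Appendix A.

## 4. Silent Attacks and Their Threshold

### 4.1. Designing the Closed Shuffle

We first describe a pattern of swaps that is silent and has a known effect on the scores. The main difficulty is to show that $H$ contains such a pattern.

Take disjoint sets $V^+,V^-$ of $N$ nodes each, all with feature $a$. Fix $h\in\{0,\dots,k-3\}$, an integer $\rho\ge1$, and an even number $g$ of rounds.

*(a) Pools.* Choose disjoint sets $U_{1,0},U_{1,1},U_{2,0},U_{2,1},U_3,\dots,U_r$ outside $V^+\cup V^-$. Nodes of $U_{1,b}$ and $U_{2,b}$ have feature $b$. Each remaining pool has a constant feature, which is 1 for exactly $h$ of them. Write $U_{i,0}=U_{i,1}=U_i$ for $i\ge3$.

*(b) Positions.* There are $m=N\rho$ positions, divided into $N$ blocks of size $\rho$. Let $Y\le S_m$ be the group of permutations that preserve each block. Block $x$ is *owned* by the $x$th node of $V^+$ in odd rounds and by the $x$th node of $V^-$ in even rounds.

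*(c) Decks.* For each $(i,b)\in[r]\times\{0,1\}$ there is a deck with one card in each position. Each card has a *color*, which is a node of $U_{i,b}$. In even rounds, *team* $b$ consists of the decks $(1,b),\dots,(r,b)$. In odd rounds, the decks $(1,0)$ and $(1,1)$ change teams.

**Algorithm 1** Shuffle. For $t=1,\dots,g$:

1. Permute each deck $(i,b)$ by its own $B_{t,i,b}\in Y$.
2. For each team and position, call the $r$ cards there a *packet*. Their colors form a core. The core and the owner of the block form an *old hyperedge*.
3. Permute all decks of team $b$ by a common $\Pi_{t,b}\in S_m$. Each core and the round-$(t+1)$ owner of its new block form the corresponding *new hyperedge*.

The shuffle is *closed* if every card ends in its starting position.

**Proposition 2.** *Suppose that the old hyperedges of a closed shuffle are distinct hyperedges of $H$. Replacing them by the new ones is a silent swap attack. It makes $2\rho g$ flips at each node of $V^+\cup V^-$ and none elsewhere. Scores on $V^\pm$ change by*

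$$\pm\tfrac{\rho g}{2}\big(\psi(a+h)-2\psi(a+h+1)+\psi(a+h+2)\big),$$

*and all other scores are unchanged.*

### 4.2. Theoretical Analysis

All three theorems concern the random model of Section 2.

**I. The Least Budget of a Silent Attack.**

**Theorem 1** (Unavoidable drift). *There is $c>0$ such that whp, for all $j\ge1$, every degree-preserving swap attack of size $j$ with $\|\Delta H\|_\infty\le c\tau$ satisfies*

$$\sum_{u<v}|W'_{uv}-W_{uv}|>\frac{j}{\log n},\qquad \|L_H-L_{H'}\|_F\ge\frac1{kd}\sqrt{\frac{j}{\log n}}.$$

**Theorem 2** (Zero drift). *There is $C$ such that, if $d\ge Cn^{(k-2)/(k-1)}$, then whp there is a silent swap attack with $\|\Delta H\|_\infty\le C\tau$.*

*Implications:* (1) For swap attacks, the claim that drift is unavoidable holds up to budget $\Theta(\tau)$ and fails beyond it, at the densities of Theorem 2. (2) A degree-preserving attack has $\|\Delta H\|_\infty\le2d$ by (F1). If $d\le c'n^{(k-2)/(k-1)}$ for a small constant $c'$, this is below $c\tau$, so no silent swap attack exists at any budget. (3) The threshold $\tau$ decreases with $d$. Higher degrees make exact concealment cheaper.

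**II. The Effect of a Silent Attack.** Call $X\in\{0,1\}^n$ and $y\in\{\pm1\}^n$ *balanced* if $8\mid n$ and each of the four values of $(X_v,y_v)$ occurs on $n/4$ nodes.

**Theorem 3** (Steering with zero drift). *Fix balanced $X,y$ before $H$ is drawn, and suppose that*

$$\tau\log^8n\le\epsilon_{\rm row}\le d/\log^{k+1}n.$$

*Whp there is a silent swap attack with $\|\Delta H\|_\infty\le\epsilon_{\rm row}$ and*

$$F_v(H')=F_v(H)+s\,\gamma_{X_v}\,y_v\quad\text{for every node }v,$$

*where $s=(\tfrac14-o(1))\,\epsilon_{\rm row}$.*

*Implications:* (1) Only a polylogarithmic factor separates the budget at which no silent swap attack exists from the budget at which one steers all scores. (2) The shift has optimal order. Any swap attack changes at most $n\epsilon_{\rm row}/2$ hyperedges, so it moves the scores by $O(\epsilon_{\rm row})$ on average. (3) The nonlinearity condition is exact. If $\gamma_a=0$, then $\psi$ is affine on $\{a,\dots,a+k-1\}$, and the score of a node with feature $a$ is a function of $W$ and $X$. (4) With its LinHGNN surrogate, the `MeLA` objective of Arafat et al. (2026) takes the same value at $H'$ as at $H$. It therefore gives no credit to these attacks.

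## 5. A Planted Classification Task

Let $d=n^\delta$ with $\frac{k-2}{k-1}<\delta<1$, and let the features $X$ and labels $y$ be balanced. Take $\psi(i)=(-1)^i$ and put $\chi(e)=\psi(\sum_{u\in e}X_u)$. Include each $k$-set $e$ with probability

$$p\Big(1+\frac{\log n}{\sqrt d}\,\chi(e)\sum_{u\in e}y_u\Big).$$

**Corollary 1.** *Whp the classifier $\operatorname{sign}F_v$ is correct at every node, and no silent swap attack has row budget at most $c\tau$. Whp some silent swap attack with row budget $\tau\log^8n$ makes the classifier wrong at every node. It changes an $n^{-\Omega(1)}$ fraction of the hyperedges.*

For example, when $k=5$ and $d=n^{0.9}$, the transition occurs at $n^{0.7+o(1)}$ flips per node.

## 6. Conclusion and Future Directions

On sparse random hypergraphs, comparing Laplacians exactly detects every degree-preserving swap attack up to budget $\Theta(n/d^{1/(k-2)})$. At sufficient density and slightly above this budget, it can miss an attack that reverses every prediction of a set network. We leave open the threshold for larger column budgets, and whether steering requires any logarithmic loss.

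*Limitations.* We give no polynomial-time algorithm for finding the attacks. Theorem 1 does not cover $k\le4$, degrees of order $n$ or more, or attacks that change hyperedge sizes. The attacks need polynomially large degrees, well above those of the usual citation benchmarks.

## A. Details of Theoretical Analysis

### A.1. Proofs of the Propositions

*Proof of Proposition 1.* Clearly $W'=W$ implies $L_{H'}=L_H$. Conversely, equal Laplacians give equal connected components. On each component, the kernel of the Laplacian is spanned by the vector of square roots of the degrees. The two degree vectors are therefore proportional there. A swapped hyperedge keeps its core, so it stays in its component, and the degree sums on each component agree. Hence $D'=D$, and then $W'=W$. $\square$

*Proof of Proposition 2.* Pairs inside a core are unaffected. Suppose a card of color $u$ visits the owners $v_1,\dots,v_{g+1}$. In round $t$ it removes one copy of the pair $\{u,v_t\}$ and adds one copy of $\{u,v_{t+1}\}$. Closure gives $v_{g+1}=v_1$, so these changes cancel. Each owner leaves $\rho g$ hyperedges and enters $\rho g$ others. Thus $W'=W$, and the number of flips is as stated.

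All owners have feature $a$, so every hyperedge keeps its feature sum, and the scores of core nodes do not change. In odd rounds, cores have feature sum $h+1$ and pass from $V^+$ to $V^-$. In even rounds, cores of team $b$ have feature sum $h+2b$ and pass from $V^-$ to $V^+$. A node of $V^+$ therefore loses $\rho g$ hyperedges of sum $a+h+1$, and gains $\rho g/2$ each of sums $a+h$ and $a+h+2$. The reverse holds on $V^-$. $\square$

### A.2. Proof of Unavoidable Drift

*Proof of Theorem 1.* By (F1) and the integrality of $W'-W$, the second inequality follows from the first. Let $E_j$ be the expected number of attacks of size $j$ that satisfy the hypotheses and violate the first inequality. Take $c\le1$, and put

$$R=\min\{j,c\tau\},\qquad \theta=(R/\tau)^{r-1}+d/n.$$

We show that $E_j\le(C\theta)^j$, with $C$ independent of $c$.

**Step 1: Encoding an attack.** Number the swaps and order each core. Swap $e\in[j]$ removes a node $x_e$, inserts $x'_e\ne x_e$, and has core $(u_{e,1},\dots,u_{e,r})$. Each potential attack has at least $j!$ encodings. Its old hyperedges are distinct, so they are all present with probability at most $(2p)^j$.

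Let $\mu_{vw}$ count the swaps with $(x_e,x'_e)=(v,w)$. Degree preservation means that row $v$ and column $v$ of $\mu$ have a common sum $\rho_v\le R$. Define

$$\omega_{vw}=\max\big\{\sqrt{\rho_v\rho_w},\sqrt{n\mu_{vw}}\big\}.$$

Each $\mu$ arises from $j!/\prod\mu_{vw}!$ pairs $(x,x')$. Lemma 1 below counts the possible cores and gives

$$E_j\le C^j\sum_\mu\ \prod_{v,w:\,\mu_{vw}>0}\frac{(p\,\omega_{vw}^r)^{\mu_{vw}}}{\mu_{vw}!}. \tag{3}$$

Call a positive entry *heavy* if $\mu_{vw}\ge2$ and $n\mu_{vw}>\rho_v\rho_w$, and *light* otherwise. Let $i$ be the sum of the light entries.

**Step 2: Light entries.** A light entry has $\omega_{vw}^r\le\rho_w(R^{r-1}+n^{r/2})$. Since $r\ge4$, we have $pn^{r/2+1}\le d/n$. With (2), this gives $p\,\omega_{vw}^r\le\rho_w\theta/n$.

Fix the heavy part of $\mu$. The row sums $\alpha_v$ of the light part then determine all $\rho_v$, and hence its column sums $\beta_w$. Over all nonnegative integer matrices with these margins, the sum of $1/\prod\mu_{vw}!$ equals $i!/(\prod\alpha_v!\prod\beta_w!)$. The light entries therefore contribute at most

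$$\Big(\frac\theta n\Big)^i\sum_\alpha\frac{i!}{\prod_v\alpha_v!}\prod_w\frac{\rho_w^{\beta_w}}{\beta_w!}\le\exp(j)\,\theta^i.$$

Here we used $\rho_w^{\beta_w}/\beta_w!\le\exp(\rho_w)$ and the multinomial theorem.

**Step 3: Heavy entries.** A heavy entry has a value $t\in[2,n]$ and at most $n^2$ possible locations. It contributes at most

$$n^2\,\frac{(p(nt)^{r/2})^t}{t!}\le\Big(\frac{3d}{n}\,n^{2/t}\Big(\frac tn\Big)^{r/2-1}\Big)^t\le(9\theta)^t.$$

The last step uses $r\ge4$ and $tn^{2/t-1}\le3$. To verify the latter, note that its logarithm is convex in $\log t$, and check $t=2$ and $t=n$. The heavy values form a composition of $j-i$, so together they contribute at most $(18\theta)^{j-i}$.

**Step 4: Summation.** Substituting in (3) and summing over $i$ gives $E_j\le(C\theta)^j$. Choose $c$ with $Cc^{r-1}\le1/4$. For large $n$, we then have $E_j\le2^{-j}$ for all $j$. For each fixed $j$, we have $\theta\to0$. Dominated convergence gives $\sum_jE_j\to0$. $\square$

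#### A.2.1. Technical Result for Counting Cores

**Lemma 1.** *Fix $x,x'$ as in Step 1. At most $C^j\prod_{\mu_{vw}>0}\omega_{vw}^{r\mu_{vw}}$ tables $(u_{e,i})$ give $\sum_{u<v}|W'_{uv}-W_{uv}|\le j/\log n$.*

*Proof.* Form a directed multigraph whose vertices are the 2-subsets of $[n]$. For each $(e,i)\in[j]\times[r]$ and each $u\notin\{x_e,x'_e\}$, add an arc from $\{u,x_e\}$ to $\{u,x'_e\}$ with weight $1/(4r\omega_{x_ex'_e})$. The weight of a set of arcs is the product of their weights. Different tables select different sets of $rj$ arcs, and all these sets have weight

$$\prod_{\mu_{vw}>0}(4r\omega_{vw})^{-r\mu_{vw}}. \tag{4}$$

In the selected set, in-degree minus out-degree at $\{u,v\}$ equals $W'_{uv}-W_{uv}$. The set therefore splits into directed cycles and at most $j/(2\log n)$ directed paths.

Let $K$ be the weighted adjacency matrix of the whole multigraph. Its entry from $\{u,v\}$ to $\{u,w\}$ is $M_{vw}=\mu_{vw}/(4\omega_{vw})$, read as zero if $\mu_{vw}=0$. The margins of $\mu$ are the $\rho_v$, and $\omega_{vw}\ge\sqrt{\rho_v\rho_w}$, so Cauchy–Schwarz gives $\|M\|_2\le1/4$. For a vector $\xi$ indexed by pairs, write $\xi^u$ for its restriction to the pairs containing $u$. Then

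$$|\xi^\top K\zeta|\le\tfrac14\sum_u\|\xi^u\|\,\|\zeta^u\|\le\tfrac12\|\xi\|\,\|\zeta\|.$$

Also $\|K\|_F^2\le n\sum M_{vw}^2\le j$, because $\omega_{vw}^2\ge n\mu_{vw}$.

There are no loops, so the total weight of all cycles is at most

$$\sum_{t\ge2}\operatorname{tr}K^t\le\sum_{t\ge2}\|K\|_F^2\,\|K\|_2^{t-2}\le2j.$$

The total weight of all paths is at most $\sum_{t\ge1}\mathbf 1^\top K^t\mathbf 1\le\binom n2$. The selected sets thus have total weight at most

$$\exp(2j)\Big(1+\binom n2\Big)^{j/(2\log n)}\le\exp(3j).$$

Dividing by (4) proves the lemma. $\square$

### A.3. Proof of Zero Drift

The idea of comparing the number of hypergraphs with the number of projections appears, in entropy form, in Bresler et al. (2025, Section 2.4). We fix the cores to control the column budget, and confine them to a small set to control the row budget.

*Proof of Theorem 2.* **Step 1: Localization.** Thin $H$ so that every $k$-set has probability exactly $p/2$. Let $K$ be a large constant. Choose disjoint node sets $A,U$ with $|A|=N=\lfloor n/2\rfloor$ and $|U|=\lceil K\tau n^{1/r}\rceil$. They exist if $d\ge Cn^{(r-1)/r}$ and $C$ is large in terms of $K$.

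Let $m$ count the hyperedges with one node in $A$ and $r$ nodes in $U$. By (2) and Chernoff's bound, whp

$$\rho:=m/N=(1+o(1))\,K^r\tau/(2\,r!).$$

By (F2), their cores in $U$ are whp distinct. Condition on this event for the thinned hyperedges, and on the set of cores. The assignment $\sigma\in A^m$ of nodes to cores is then uniform. Call $\sigma$ *admissible* if no node receives more than $2\rho$ cores. This holds whp.

**Step 2: Counting.** The *signature* of $\sigma$ is its $A\times U$ table of pair counts, whose entries sum to $rm$. The number of signatures is at most

$$\binom{N|U|+rm}{rm}\le\big(3(1+|U|/\rho)\big)^{rm}\le(N/2)^m.$$

The last inequality holds for large $K$, since $|U|/\rho=(1+o(1))\,2\,r!\,K^{1-r}n^{1/r}$. So the probability that $\sigma$ is the only admissible assignment with its signature is at most $2^{-m}$. Whp there is an admissible $\sigma'\ne\sigma$ with the same signature. Passing from $\sigma$ to $\sigma'$ is a silent swap attack with at most $4\rho=O(\tau)$ flips per node. $\square$

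### A.4. Proof of Steering

A random subset $T$ of a finite set $Z$ is *$q$-spread* if $\Pr(S\subseteq T)\le q^{|S|}$ for every $S\subseteq Z$. We use Theorem 1.6 of Frankston et al. (2021), in the form of Pham et al. (2022, Theorem 1.2).

**Spread theorem.** *There is an absolute constant $C_0$ with the following property. If $T$ is $q$-spread and each element of $Z$ is sampled independently with probability $\min\{1,C_0q\log|Z|\}$, then the sample contains a set in the support of $T$ with probability $1-o(1)$ as $|Z|\to\infty$.*

Spread distributions on exact designs have been built by iterative absorption (Sah et al., 2023). We instead condition a random shuffle on being closed, and show that the conditioning costs only a constant factor outside any one short window of rounds. The shuffle resembles that of Håstad (2006).

*Proof of Theorem 3.* **Step 1: Parameters.** Put

$$\ell=\lceil\log n\rceil,\qquad g=2\ell^3,\qquad \rho=\lfloor\epsilon_{\rm row}/(2g)\rfloor,\qquad N=n/8,\qquad m=N\rho.$$

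Then $\rho\to\infty$ and $\rho=o(n)$. Split each of the four classes of $(X_v,y_v)$ in half. Pair the halves into four groups $(V^+,V^-)$, so that the two sets in a group have the same feature $a$ and opposite targets. Choose $h$ attaining (1), and name the two sets so that Proposition 2 shifts their scores in the direction of $y$. At least $n/4$ nodes of each feature lie outside any one group, so we may take pools of size $\lfloor n/(4r)\rfloor$. Steps 2–5 concern one group.

**Step 2: A random closed shuffle.** In the *free process*, all colors and all permutations in Algorithm 1 are independent and uniform. Divide the rounds into $\ell$ consecutive *windows*, each with two halves of $\ell^2$ rounds.

Given all the $\Pi$'s, the decks move independently. For a deck and a half-window, let $f$ be the conditional density of its net permutation with respect to the uniform probability measure on $S_m$. Call $\Pi$ *good* if $\|f-1\|_2^2\le1/2$ for all decks and half-windows. By Lemma 2 and Markov's inequality, this holds whp.

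The density for a whole window is $f_2*f_1=1+(f_2-1)*(f_1-1)$. For good $\Pi$, Cauchy–Schwarz puts it in $[1/2,3/2]$ everywhere. Consequently, given a good $\Pi$ and any values of the $B$'s outside one window, each deck closes with probability between $1/(2\,m!)$ and $3/(2\,m!)$.

Define a law $\mathbb Q$ as follows. Draw $\Pi$ conditioned on being good. Given $\Pi$, draw the $B$'s conditioned on closure. Draw the colors independently and uniformly. For any window, the joint law of $\Pi$ and the $B$'s outside it then has density at most $2\cdot3^{2r}$ with respect to the free law.

At any fixed moment, the colors listed by position are independent and uniform, and are independent of all permutations. By closure, we may read the rounds cyclically, starting just after the window. Hence:

$$\text{outside any one window, the law of the rounds under }\mathbb Q\text{ is at most }2\cdot3^{2r}\text{ times that of a free process started after the window.} \tag{5}$$

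**Step 3: Tame rounds.** Let $z=\min\{(n/\ell)^{1/r},\,n/\rho\}\ge1$. Call a round *tame* if the following hold when its packets are formed.

(a) Its $2m$ old hyperedges are distinct.

(b) No color occurs more than $\ell$ times in one block of one deck.

(c) Every set $U$ of at most $2r\rho$ nodes satisfies
$$\sum_{P:\,P\cap U\ne\emptyset}z^{|P\cap U|}\le C_1n|U|,$$
where $P$ runs over the $2m$ packets, viewed as sets of colors.

For a suitable constant $C_1$, all rounds are tame whp under $\mathbb Q$. Indeed, the packets of a round have independent colors. Different teams use different pools $U_{2,b}$, so (a) fails in some round with probability $O(gN\rho^2n^{-r})=o(1)$. Condition (b) fails with probability at most $2rgNn(C\rho/n)^\ell=o(1)$.

For (c), note that $z|U|\le2rn$. The expected contribution of one packet is thus at most

$$\sum_{\emptyset\ne I\subseteq[r]}(Cz|U|/n)^{|I|}=O(z|U|/n).$$

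The sum has mean $O(z\rho|U|)=O(n|U|)$, and its terms lie in $[0,n/\ell]$. For large $C_1$, Chernoff's bound gives failure probability at most $2^{-C_1\ell|U|}\le n^{-3|U|}$. A union bound over nonempty $U$ and over rounds proves the claim.

**Step 4: One round of the free process.** Put

$$q=C_2\,\ell^rz^{-r}\rho^{1-r}=C_2\,\ell^r\max\Big\{\frac{\ell}{n\rho^{r-1}},\frac{\rho}{n^r}\Big\},$$

where $C_2$ is a large constant. Condition on the free process up to the formation of the packets of a tame round. We claim that, for any family $S$ of $k$-sets,

$$\Pr(\text{the next round is tame and its old hyperedges include }S)\le q^{|S|}. \tag{6}$$

We may assume that the event is possible. Each member of $S$ then specifies a block, a team, and one color for each deck of that team. Call these $r$ requirements its *slots*. Let $s_x\le2\rho$ count the members at block $x$, and let $U_x$ be the set of their colors, so $|U_x|\le rs_x$. By (b), at most $\ell$ slots at one block share a deck and a color.

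A *lift* assigns distinct cards to the slots, with the right decks and colors. The event requires two things to happen for some lift. We bound them using the falling-factorial inequality $(u)_i\ge(u/3)^i$ for $0\le i\le u$.

First, each current packet that supplies a card to block $x$ must be sent to $x$. Let there be $b_x$ such packets. A uniform permutation sends $b$ given packets to prescribed blocks with probability at most $\rho^b/(m)_b\le(3/N)^b$. This requirement therefore has probability at most $\prod_x(3/N)^{b_x}$. If one packet is needed at two blocks, the probability is zero and the bound still holds.

Second, the next $B$'s must bring the $r$ cards of each member to a common position. Fix the permutation of one deck in each team. In a block where the team has $s'$ members, each of its other $r-1$ decks succeeds with probability $1/(\rho)_{s'}$. This requirement has conditional probability at most $(3/\rho)^{(r-1)|S|}$.

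It remains to sum over lifts, which we bound block by block. A given set of $rs_x$ cards is the image of at most $\ell^{rs_x}$ lifts at $x$. Give weight $z$ to each chosen card with color in $U_x$, and weight $3/N$ to each packet used. Then

$$\sum_{\text{lifts at }x}(3/N)^{b_x}\le\ell^{rs_x}z^{-rs_x}\prod_P\Big(1+\frac3N\big((1+z)^{|P\cap U_x|}-1\big)\Big).$$

By (c), the product is at most $\exp(3\cdot2^rC_1nrs_x/N)=C^{s_x}$. This proves (6).

The same bound holds for the first round of the free process. Its colors are independent, so a union bound over positions gives $(C\rho/n^r)^{|S|}\le q^{|S|}$.

**Step 5: Spread.** The hypotheses give $c\tau\ell^5\le\rho\le Cd\ell^{-r-5}$. By (2) and $r\ge4$,

$$\frac qp=C_2\,\ell^r\max\Big\{\ell\Big(\frac\tau\rho\Big)^{r-1},\frac\rho d\Big\}=O(\ell^{-5}). \tag{7}$$

In particular, $n^{-r}\le q\le1$ for large $n$.

Let $Z=\binom{[n]}k\times[g]$. Draw a shuffle from $\mathbb Q$ conditioned on all rounds being tame, and let $T\subseteq Z$ consist of its old hyperedges, each paired with its round. For any nonempty $S\subseteq Z$, some window contains at most $|S|/\ell$ elements of $S$. Apply (5) to this window and (6) to the other rounds in cyclic order. This gives

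$$\Pr(S\subseteq T)\le4\cdot3^{2r}\,q^{|S|(1-1/\ell)}\le(Cq)^{|S|},$$

because $q^{-1/\ell}\le\exp(r)$. So $T$ is $Cq$-spread.

**Step 6: Finding the shuffles in $H$.** For each of the four groups, sample the elements of its own copy of $Z$ independently with probability $p/(8g)$. By (7), this exceeds $C_0Cq\log|Z|=O(p\ell^{-4})$ for large $n$. By the spread theorem, whp each sample contains the old hyperedges of a closed shuffle with tame rounds.

Each $k$-set is sampled at least once with probability at most $p/2$, independently of the other $k$-sets. We can therefore couple the samples with $H$ so that every sampled set is a hyperedge. The probability that some $k$-set is sampled twice is $O(n^kp^2)=o(1)$. With (a), this shows that all old hyperedges of the four shuffles are distinct.

Apply Proposition 2 to the four shuffles. They act on disjoint hyperedges, so their effects add. Every node is an owner in exactly one group. It therefore undergoes $2\rho g\le\epsilon_{\rm row}$ flips, and its score changes by $s\gamma_{X_v}y_v$, where $s=\rho g/2=(\frac14-o(1))\epsilon_{\rm row}$. $\square$

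#### A.4.1. Technical Result for Mixing

We follow the Fourier method of Diaconis & Shahshahani (1981). For a partition $\lambda$ of $m$, let $R_\lambda$ be the corresponding irreducible unitary representation of $S_m$, and let $d_\lambda$ be its dimension. Write $\lambda_1$ and $\lambda'_1$ for the lengths of the first row and first column. Roichman (1996) proved that there are absolute constants $\kappa>0$ and $q_0\in(0,1)$ such that, for $m>4$ and $\sigma\in S_m$,

$$|\operatorname{tr}R_\lambda(\sigma)|/d_\lambda\le\max\{\lambda_1/m,\ \lambda'_1/m,\ q_0\}^{\kappa|\operatorname{supp}\sigma|}, \tag{8}$$

where $\operatorname{supp}\sigma$ is the set of points moved by $\sigma$.

**Lemma 2.** *Take the parameters of Step 1 and put $J=\ell^2$. Let $\Pi_1,\dots,\Pi_J\in S_m$ and $B_1,\dots,B_J\in Y$ be independent and uniform. Let $f$ be the density of $\Pi_JB_J\cdots\Pi_1B_1$ given the $\Pi$'s. Then $\mathbb E\|f-1\|_2^2\le1/n$ for large $n$.*

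*Proof.* The matrix $Q_\lambda=\mathbb E R_\lambda(B_1)$ is the orthogonal projection onto the $Y$-fixed vectors. Put $\beta_\lambda=\operatorname{tr}Q_\lambda/d_\lambda$. Schur's lemma gives $\mathbb E[R_\lambda(\Pi_1)^*Q_\lambda R_\lambda(\Pi_1)]=\beta_\lambda I$. Applying this $J-1$ times in Plancherel's formula yields

$$\mathbb E\|f-1\|_2^2=\sum_{\lambda\ne(m)}d_\lambda\,\mathbb E\|R_\lambda(\Pi_J)Q_\lambda\cdots R_\lambda(\Pi_1)Q_\lambda\|_F^2=\sum_{\lambda\ne(m)}d_\lambda^2\,\beta_\lambda^J.$$

By Young's rule, $\beta_\lambda=0$ if $\lambda'_1>N$. Otherwise $\lambda'_1/m\le1/\rho\le q_0$ for large $n$. With $t=m-\lambda_1\ge1$, the maximum in (8) is then at most $\exp(-ct/m)$.

The probability that $B_1$ fixes at least $m/2$ points is at most $2^m(3/\rho)^{m/2}\le\exp(-m)$. Averaging (8) therefore gives, for large $m$ and an absolute constant $c'>0$,

$$\beta_\lambda\le\exp(-c\kappa t/2)+\exp(-m)\le\exp(-c't).$$

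Choosing the entries outside the first row of a standard tableau shows that $\sum_{\lambda_1=m-t}d_\lambda^2\le\binom mt^2t!\le n^{4t}$. Thus

$$\mathbb E\|f-1\|_2^2\le\sum_{t\ge1}\big(n^4\exp(-c'\ell^2)\big)^t\le1/n. \qquad\square$$

### A.5. Proof for the Planted Task

*Proof of Corollary 1.* For large $n$, the hyperedge probabilities lie in $[p/2,2p]$. For a uniform $k$-set $e$ containing $v$, balance gives $\mathbb E\chi(e)=O(1/n)$ and $\mathbb E\sum_{u\in e}y_u=y_v(1-\frac r{n-1})$. Hence

$$y_v\,\mathbb EF_v(H)=(1+o(1))\frac{\sqrt d\,\log n}{r!}.$$

By Bernstein's inequality, whp every score is within $O(\sqrt{d\log n})$ of its mean. So $0<y_vF_v(H)=O(\sqrt d\log n)$ for all $v$.

Theorem 1 excludes silent swap attacks with budget $c\tau$. Since $\delta>\frac{k-2}{k-1}$, we have $\tau/d=n^{-\Omega(1)}$, and Theorem 3 applies with target $-y$ and $\epsilon_{\rm row}=\tau\log^8n$. Here $\gamma_0=\gamma_1=4$, and $\tau\ge n^{2/3}$ is much larger than $\sqrt d\log n$. Every score therefore changes sign. The attack alters at most $n\epsilon_{\rm row}/2$ of the $\Theta(nd)$ hyperedges. $\square$
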